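\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE \bf Relapse of Output Feedback Consensus in Networked Nonlinear Negative-Imaginary Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether networked nonlinear negative-imaginary (NI) systems that have nearly reached output consensus stay near it. A dichotomy is proved for identical smooth lossless Hamiltonian plants, of any dimension and on any connected graph, in a connected energy range where their variational systems are observable. If the small-signal response along every free motion is time-invariant, then consensus is exponentially stable under every strictly proper linear strictly NI edge controller of small DC gain, and the free outputs are sums of sinusoids of fixed frequencies. Otherwise, there are three-mode positive position feedback controllers of arbitrarily small DC gain under which consensus is unstable: a positive-measure set of synchronous motions emit solutions along which the outputs separate. For fully actuated mechanical plants, the first case occurs exactly when the plant is linear. For analytic plants with an observable linearisation, the second case gives consensus that is attractive but unstable at arbitrarily low energy. In an example, two pendulums whose springs differ by an arbitrarily small amount are released from the same state, and they disagree by a fixed amount before they synchronise.
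\end{abstract}

\section{Introduction}
Negative-imaginary (NI) systems theory \cite{LP,XPL} explains the robustness of positive position feedback (PPF) \cite{FC} for structures with co-located force actuators and position sensors. It was extended to nonlinear systems in \cite{GMP}. Hamiltonian input-output systems are its basic nonlinear examples \cite{vdS}.

The theory was applied to consensus of linear plants in \cite{WLP}. Shi, Vladimirov and Petersen \cite{SVP} treated heterogeneous nonlinear NI plants, with an output strictly negative-imaginary (OSNI) controller on each edge of a graph. Under suitable assumptions, they showed that the output differences tend to zero, and that this survives parameter perturbations. Identical plants, free-body motion and power networks are covered in \cite{SVP0,SPV,CSPR}.

The storage function in \cite{SVP} measures the energy of the whole network. It gives stability of the origin, but it does not measure disagreement. This leaves a question: once the plants agree closely on a moving trajectory, do they continue to agree closely? For linear plants they do. Synchronisation theory usually secures this property through incremental passivity \cite{SS}, which \cite{SVP} does not require.

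The main contribution of this paper is an answer for identical lossless Hamiltonian plants with observable variational systems. Consensus is stable under all weak linear strictly NI controllers if and only if the small-signal response of the plant along each free motion is time-invariant (Theorem~\ref{thm:main}). This forces all free outputs to solve one linear differential equation. For fully actuated mechanical plants it is equivalent to linearity (Corollary~\ref{cor:mech}). In every other case, three PPF modes suffice to destabilise consensus. The free motions need not be periodic or quasi-periodic.

Several earlier ideas are used. We linearise about synchronous motions as in \cite{PC}; the role of transverse Lyapunov exponents is developed in \cite{ABS}. The mechanism is combination resonance, which is classical for periodic coefficients \cite{YS}. To handle arbitrary motions we use Kotani theory \cite{Ko,KS}, and Lemma~\ref{lem:kotani} is a version of its basic inequality. Avila \cite{Av} and Xu \cite{Xu} used that theory to produce positive exponents by perturbations that vary along the motion. An edge controller cannot supply such perturbations, because it is time-invariant and sees only the disagreement. The new step, Lemma~\ref{lem:rigid}, shows that one constant $3\times3$ matrix is enough, except in a rigid case. The converse NI theorems of \cite{KZL} concern linear systems. We know of no earlier converse of the present kind for nonlinear plants.

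Notation: $\ii=\sqrt{-1}$, $A^*$ is the conjugate transpose of $A$, and $A\succ0$ means positive definite. $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. $D$ applied to a map denotes its derivative. The letters $C,c,a$ denote positive constants that may change from line to line.

Graph theory preliminaries: $\mathcal G$ is an undirected connected graph with $N\ge2$ nodes and $l$ edges. $\mathcal Q=[q_{ki}]\in\R^{l\times N}$ is the incidence matrix of an orientation of $\mathcal G$. Its nonzero singular values are $s_1\ge\dots\ge s_{N-1}$.

\section{Preliminaries}
A system with input $u$ and output $y$ is \emph{nonlinear NI} if it has a positive definite storage function $V$ with $\dot V\le u^T\dot y$. It is \emph{OSNI} if $\dot V\le u^T\dot y-\epsilon|\dot y|^2$ for some $\epsilon>0$ \cite{SVP}. We consider the plant
\begin{equation}\label{eq:plant}
\dot x=J\big(\nabla H(x)-Dh(x)^Tu\big),\qquad y=h(x),
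\end{equation}
where $H:\R^{2n}\to\R$ and $h:\R^{2n}\to\R^m$ are $C^\infty$ and $h(0)=0$. The function $H$ is positive definite and radially unbounded, with $\nabla^2H(0)\succ0$. Since $\dot H=u^T\dot y$, the plant is nonlinear NI and lossless. Let $p$ be the characteristic polynomial of $J\nabla^2H(0)$.

Let $\phi_t$ be the free flow, with $u=0$. Put $\Phi_x(t)=D\phi_t(x)$ and $\Gamma_x(t)=D(h\circ\phi_t)(x)$. The variational system along $\phi_tx$ is
\begin{equation}\label{eq:var}
\dot\xi=J\big(\nabla^2H\,\xi-Dh^Tv\big),\qquad \eta=Dh\,\xi,
\end{equation}
with coefficients evaluated at $\phi_tx$. Because $\Phi_x(t)$ is symplectic, the substitution $\xi=\Phi_x(t)\hat\xi$ gives
\begin{equation}\label{eq:var2}
\dot{\hat\xi}=-J\Gamma_x(t)^Tv,\qquad \eta=\Gamma_x(t)\hat\xi .
\end{equation}
The impulse response is therefore $w_x(t,s)=-\Gamma_x(t)J\Gamma_x(s)^T$.

\begin{definition}
The plant is \emph{time-invariant along $x$} if $w_x(t+\tau,s+\tau)=w_x(t,s)$ for all $t\ge s$ and all $\tau$.
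\end{definition}

Fix $E_*\in(0,\infty]$ and let $\mathcal D=\{H<E_*\}$.

\begin{assumption}\label{as:obs}
$\mathcal D$ is connected. For each $x\in\mathcal D$, the identity $\Gamma_x(t)\xi=0$ for all $t\in\R$ implies $\xi=0$.
\end{assumption}

For $0<E<E_*$, let $X_E$ be the closure of $\{H<E\}$. Let $\mu$ be normalised Lebesgue measure on $\{H<E\}$. It is invariant under $\phi_t$ and has support $X_E$. By compactness and invariance, there is $T_0$ such that $\int\Gamma_x^T\Gamma_x\,dt\succ0$ over every interval of length $T_0$, for all $x\in X_E$. By (\ref{eq:var2}), the system (\ref{eq:var}) is observable and controllable on all such intervals.

An \emph{SNI controller} will mean a strictly proper linear system with a Hurwitz state matrix whose transfer matrix satisfies $\ii(K(\ii\omega)-K(\ii\omega)^*)\succ0$ for $\omega>0$. Its \emph{gain} is $\|K(0)\|$. A \emph{PPF controller} is
\begin{equation}\label{eq:ppf}
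\begin{aligned}
\ddot z+\beta\dot z+(\Lambda\otimes I_m)z&=(b\otimes I_m)u_c,\\
y_c&=(b^T\otimes I_m)z,
\end{aligned}
\end{equation}
with $\beta>0$, $\Lambda\succ0$ and $b\neq0$. The order of $\Lambda$ is its number of modes. It is SNI with gain $b^T\Lambda^{-1}b$. It is also OSNI, since $V_c=\frac12|\dot z|^2+\frac12z^T(\Lambda\otimes I_m)z$ satisfies $\dot V_c=u_c^T\dot y_c-\beta|\dot z|^2$.

We use the following case of the stability theorem of \cite{XPL}. A minimal strictly proper linear NI system $G$ without poles at the origin, in positive feedback with an SNI controller $K$, has a Hurwitz closed-loop matrix if $\lambda_{\max}(G(0)K(0))<1$.

\section{Stability of output feedback consensus}
Place a copy of (\ref{eq:plant}) at each node and a copy of one controller on each edge. Connect them by the protocol of \cite{SVP}:
\begin{equation}\label{eq:protocol}
u_{ck}=\sum_{j=1}^Nq_{kj}y_j,\qquad u_i=\sum_{k=1}^lq_{ki}y_{ck}.
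\end{equation}
Let $\Delta=\max_{i,j}|y_i-y_j|$. Let $\mathcal S$ be the invariant subspace on which $x_1=\dots=x_N$ and all controller states vanish. Let $\mathcal S_E$ be its subset with $x_1\in X_E$. Solutions in $\mathcal S$ are called synchronous motions.

\begin{definition}
Consensus is \emph{stable on $\mathcal S_E$} if, for each $\varepsilon>0$, all solutions that start close enough to $\mathcal S_E$ have $\Delta(t)\le\varepsilon$ for all $t\ge0$. It is \emph{exponentially stable on $\mathcal S_E$} if solutions $X(t)$ that start close enough are bounded and satisfy $\dist(X(t),\mathcal S)\le Ce^{-at}\dist(X(0),\mathcal S)$.
\end{definition}

\begin{definition}
A \emph{relapse from $x$} is a solution on $(-\infty,0]$ with $\Delta\not\equiv0$ that converges exponentially, as $t\to-\infty$, to the synchronous motion $x_i=\phi_tx$.
\end{definition}

A relapse from a point of $X_E$ rules out stability on $\mathcal S_E$. We first describe the time-invariant case.

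\begin{lemma}\label{lem:struct}
Suppose Assumption~\ref{as:obs} holds and the plant is time-invariant along every $x\in\mathcal D$. Then there is a smooth matrix function $S(x)\succ0$ on $\mathcal D$ with
\begin{align}
\Gamma_x(t)&=Dh(x)e^{JS(x)t},\label{eq:S1}\\
S(x)&=\Phi_x(t)^TS(\phi_tx)\Phi_x(t).\label{eq:S2}
\end{align}
Every free output in $\mathcal D$ satisfies $p(d/dt)y=0$.
\end{lemma}
\begin{proof}
Since $w_x(s,t)=-w_x(t,s)^T$, time invariance gives, for all $t$ and $s$,
\begin{equation}\label{eq:ti}
\dot\Gamma_x(t)J\Gamma_x(s)^T+\Gamma_x(t)J\dot\Gamma_x(s)^T=0.
\end{equation}
Multiply on the right by $\Gamma_x(s)$ and integrate over $s\in[0,T_0]$. The Gramian is invertible, so $\dot\Gamma_x=\Gamma_xA(x)$ for a unique smooth $A(x)$. Substitution in (\ref{eq:ti}) and observability give $AJ+JA^T=0$. Hence $A=JS$ with $S$ symmetric, and $\tr A=0$. This proves (\ref{eq:S1}). The identity $\Gamma_{\phi_\tau x}(t)\Phi_x(\tau)=\Gamma_x(t+\tau)$ gives $A(\phi_\tau x)\Phi_x(\tau)=\Phi_x(\tau)A(x)$, and so (\ref{eq:S2}).

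Next we show that the spectrum of $A$ is constant, by a standard computation for Nijenhuis operators \cite{BKM}. For vectors $e,f$, let $B(e,f)=D^2(h\circ\phi_t)(x)[e,f]$, which is symmetric in $e,f$. Differentiating $\dot\Gamma f=\Gamma Af$ in the direction $e$ gives
\[
\dot B(e,f)=B(e,Af)+\Gamma(\partial_eA)f .
\]
Differentiate in $t$, and apply the same identity to $\dot B(Af,e)$:
\[
\ddot B(e,f)=B(Ae,Af)+\Gamma\big[(\partial_{Af}A)e+A(\partial_eA)f\big].
\]
By observability, the bracket is symmetric in $e,f$. With $N_ef:=(\partial_fA)e$, this reads
\[
N_eA-AN_e=\partial_{Ae}A-A\,\partial_eA .
\]
Multiply by $A^{j-1}$ and take traces to get
\[
\tfrac1{j+1}\,\partial_e\tr A^{j+1}=\tfrac1j\,\partial_{Ae}\tr A^j,\qquad j\ge1 .
\]
As $\tr A=0$, all $\tr A^j$ are constant on $\mathcal D$. Since $A(0)=J\nabla^2H(0)$, each $A(x)$ has characteristic polynomial $p$. Thus $S(x)$ is never singular, and $S(0)\succ0$ gives $S(x)\succ0$.

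Finally, $p(d/dt)\Gamma_x=0$. So $p(d/dt)h(\phi_tx)$ does not depend on $x$, and it vanishes at $x=0$.
\end{proof}

We now prepare the other case, keeping Assumption~\ref{as:obs}. Fix $E<E_*$ and a real $\kappa\ne0$. Attach three oscillators $z=(z_0,z_1,z_2)$ to (\ref{eq:var}):
\begin{equation}\label{eq:loop}
v=\kappa z_0,\quad \ddot z+\beta\dot z+(\Lambda\otimes I_m)z=(\kappa\eta,0,0)+f .
\end{equation}
Here $f$ is an auxiliary force, and $\beta$ and the symmetric $3\times3$ matrix $\Lambda$ may be complex. The state is $\zeta=(\xi,z,\dot z)\in\mathbb C^{2d}$, with $d=n+3m$. Write (\ref{eq:var}), (\ref{eq:loop}) as $\dot\zeta=\mathcal A\zeta+\mathsf Bf$, $z=\mathsf Z\zeta$, with fundamental matrix $\Psi_x(t)$. Define
\[
L(\Lambda,\beta)=\lim_{T\to\infty}\frac1T\int\log\|\Psi_x(T)\|\,d\mu(x).
\]
The limit is decreasing along $T=2^j$. Hence $L$ is upper semicontinuous, and it is subharmonic in $\beta$.

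Until the proof of Theorem~\ref{thm:main}, let $\beta=0$. Then $\mathcal A$ is $\mathcal J=\operatorname{diag}(J,J)$ times a complex symmetric matrix, so $\tr\mathcal A=0$. The Hermitian form
\[
\Theta(\zeta)=\tfrac{\ii}{2}\zeta^*\mathcal J\zeta=\tfrac{\ii}{2}\xi^*J\xi-\im(z^*\dot z)
\]
has signature $(d,d)$. For $f=0$ it satisfies
\begin{equation}\label{eq:Theta}
\dot\Theta=z^*(\im\Lambda\otimes I_m)z .
\end{equation}

Suppose $\im\Lambda\succ0$. If $z=0$ on $[0,T_0]$, then $v=\eta=0$ there, and so $\zeta=0$. By compactness, $\Theta$ increases by at least $c|\zeta(0)|^2$ over $[0,T_0]$. The invariant cone criterion \cite{KH} (see also \cite{JN}) gives a uniform exponential dichotomy over $X_E$. The stable and unstable spaces $\mathbb E^s,\mathbb E^u$ have dimension $d$ and depend continuously on $x$. The form $\Theta$ is negative definite on $\mathbb E^s$ and positive definite on $\mathbb E^u$. Let $P^s,P^u$ be the associated projections.

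For bounded $f$, the unique bounded solution has $z(t)=\int G_x(t,s)f(s)\,ds$, with $\|G_x(t,s)\|\le Ce^{-a|t-s|}$. By the Neumann series, $G$ and the projections are holomorphic in $\Lambda$, with locally uniform bounds. Since $\mathsf Z\mathsf B=0$, the kernel $G$ is continuous, and
\[
g(x,\Lambda):=G_x(0,0)=\mathsf ZP^s\mathsf B=-\mathsf ZP^u\mathsf B .
\]
The matrix $g$ is symmetric, because $\zeta_1^T\mathcal J\zeta_2$ is conserved by pairs of unforced solutions. Let $\gamma(\Lambda)$ be the $\mu$-average of the sum of the $d$ Lyapunov exponents on $\mathbb E^u$. Then $0\le\gamma\le d\,L(\Lambda,0)$.

\begin{lemma}\label{lem:kotani}
The function $\gamma$ is pluriharmonic on $\{\im\Lambda\succ0\}$. Let $\Lambda=\Lambda_r+\ii\varepsilon Y$, with $\Lambda_r$ real, $Y\succ0$ and $\varepsilon>0$. Write $Y\otimes I_m=\sum_\nu\nu\nu^T$ as a finite sum over nonzero real vectors, and put $g_\nu=\nu^Tg\nu$. Then $\im g_\nu<0$, and
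\begin{align}
\partial_\varepsilon\gamma&=\sum_\nu\int|\im g_\nu|\,d\mu,\label{eq:k1}\\
\frac\gamma\varepsilon-\partial_\varepsilon\gamma&\ge\sum_\nu\int\frac{(\re g_\nu)^2}{|\im g_\nu|}\,d\mu.\label{eq:k2}
\end{align}
\end{lemma}
\begin{proof}
Apply the impulse $f=\nu\delta_0$. The bounded solution has $\zeta(0+)\in\mathbb E^s$, $\zeta(0-)\in\mathbb E^u$ and $\nu^Tz(0)=g_\nu$. Only $\dot z$ jumps, by $\nu$. Hence $\Theta$ jumps by $\im g_\nu$. Writing $\theta_s=-\Theta(\zeta(0+))$ and $\theta_u=\Theta(\zeta(0-))$, we get
\[
-\im g_\nu=\theta_s+\theta_u>0 .
\]

For $\Lambda'$ near $\Lambda$, the projection $P^u=P^u(\Lambda)$ maps $\mathbb E^u(\Lambda')$ onto $\mathbb E^u(\Lambda)$, with an inverse $U(\Lambda')$ that is holomorphic in $\Lambda'$. Put
\[
\delta\mathcal A=\mathcal A(\Lambda')-\mathcal A(\Lambda)=-\mathsf B\big((\Lambda'-\Lambda)\otimes I_m\big)\mathsf Z .
\]
The projection of a solution in $\mathbb E^u(\Lambda')$ evolves by the matrix $\mathcal A(\Lambda)+P^u\,\delta\mathcal A\,U$. Liouville's formula gives
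\[
\gamma(\Lambda')-\gamma(\Lambda)=\re\int\tr\big(P^u\,\delta\mathcal A\,U(\Lambda')P^u\big)\,d\mu .
\]
So $\gamma$ is pluriharmonic. Its derivative in the direction $\ii Y$ is $\re\int\tr\big((\ii Y\otimes I_m)g\big)d\mu$, which is (\ref{eq:k1}).

Let $\alpha_u(\nu)$ be the maximum of $|\nu^Tz|^2$ over $\zeta\in\mathbb E^u$ with $|\Theta(\zeta)|=1$. Define $\alpha_s(\nu)$ likewise. By (\ref{eq:Theta}), the Gram determinant of $|\Theta|$ on a basis of solutions in $\mathbb E^u$ has logarithmic derivative $\varepsilon\sum_\nu\alpha_u(\nu)$. On $\mathbb E^s$ it has logarithmic derivative $-\varepsilon\sum_\nu\alpha_s(\nu)$. The averages are $2\gamma$ and $-2\gamma$, because $\det\Psi=1$. Thus
\[
4\gamma=\varepsilon\sum_\nu\int\big(\alpha_u(\nu)+\alpha_s(\nu)\big)\,d\mu .
\]
Testing the maxima on $\zeta(0\pm)$ gives $|g_\nu|^2\le\alpha_u\theta_u$ and $|g_\nu|^2\le\alpha_s\theta_s$. Therefore
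\[
\alpha_u+\alpha_s\ge|g_\nu|^2\Big(\frac1{\theta_u}+\frac1{\theta_s}\Big)\ge\frac{4|g_\nu|^2}{|\im g_\nu|}.
\]
Integrating and subtracting (\ref{eq:k1}) proves (\ref{eq:k2}).
\end{proof}

\begin{lemma}\label{lem:extend}
Suppose $L(\Lambda,0)=0$ for all real $\Lambda$ near a real matrix $\Lambda^0$. Then $\Lambda^0$ has a complex neighbourhood $\mathcal N$ such that, for every bounded measurable $\chi$, the function
\[
F_\chi(\Lambda)=\int\overline{\chi(x)}\,g(x,\Lambda)\,d\mu(x)
\]
extends holomorphically from $\mathcal N\cap\{\im\Lambda\succ0\}$ to $\mathcal N$.
\end{lemma}
\begin{proof}
Take $\Lambda_r$ near $\Lambda^0$ and $\|Y-I\|\le\frac12$. The function $\omega\mapsto\gamma(\Lambda_r+\omega Y)$ is harmonic and uniformly bounded on a fixed upper half-disc. It tends to zero on the diameter, because $L$ is upper semicontinuous. By Schwarz reflection it extends to a harmonic function that is odd in $\im\omega$. Hence, uniformly in $\Lambda_r$ and $Y$,
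\[
\partial_\varepsilon\gamma=O(1),\qquad \gamma/\varepsilon-\partial_\varepsilon\gamma=O(\varepsilon^2).
\]
By (\ref{eq:k1}), (\ref{eq:k2}) and the Cauchy--Schwarz inequality, $\int|\re g_\nu|\,d\mu=O(\varepsilon)$. Any $\nu\neq0$ with $|\nu|^2\le\frac12$ can be included in the decomposition of $Y\otimes I_m$. Since $g$ is symmetric, $\int\|\re g\|\,d\mu=O(\varepsilon)$.

By linearity we may take $\chi$ real. Then $\re F_\chi=O(\varepsilon)$ in the wedge of points $\Lambda_r+\ii\varepsilon Y$. Gradient estimates for harmonic functions, on balls of radius $c\varepsilon$, bound $DF_\chi$ in a smaller wedge. So $F_\chi$ is continuous up to the real edge, where it is purely imaginary. There it matches $-\overline{F_\chi(\overline\Lambda)}$, which is holomorphic in the opposite wedge.

The edge-of-the-wedge theorem \cite{Ru} says that such a pair has a common holomorphic extension to a neighbourhood of the edge depending only on the wedges. Take $\mathcal N$ to be a ball in this neighbourhood. The set $\mathcal N\cap\{\im\Lambda\succ0\}$ is connected, so the extension equals $F_\chi$ on it.
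\end{proof}

Let $\mathcal O=\{\Lambda\succ0:(\Lambda^{-1})_{00}<2\}$, an open set of real matrices, with indices running over $0,1,2$.

\begin{lemma}\label{lem:rigid}
If $L(\Lambda,0)=0$ for all $\Lambda\in\mathcal O$, then the plant is time-invariant along every $x\in X_E$.
\end{lemma}
\begin{proof}
We use $z_1$ and $z_2$ to probe the loop formed by the plant and $z_0$. Take
\[
\Lambda=\begin{bmatrix}\lambda&\theta_1&\theta_2\\ \theta_1&\omega_1^2&0\\ \theta_2&0&\omega_2^2\end{bmatrix},
\]
with $\im\lambda>0$, $\re\omega_j>0$, $\im\omega_j>0$, and $\theta_j$ small. At $\theta_1=\theta_2=0$, the kernel $G$ is block diagonal. Its $z_j$-block, for $j=1,2$, is $e^{\ii\omega_j|t-s|}I_m/(2\ii\omega_j)$. Its $z_0$-block $R_x(t,s)$ depends only on $\lambda$, and has the form
\[
R_x(s,s+\tau)=r(\phi_sx,\tau),\qquad \|r(x,\tau)\|\le Ce^{-a|\tau|}.
\]
By the Neumann series, the coefficient of $\theta_1\theta_2$ in the $(1,2)$-block of $g$ is $-1/(4\omega_1\omega_2)$ times
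\begin{equation}\label{eq:probe}
\iint e^{\ii\omega_1|s|}\,r(\phi_sx,\tau)\,e^{\ii\omega_2|s+\tau|}\,ds\,d\tau .
\end{equation}

\emph{Step 1: $r(\cdot,\tau)$ is invariant under the flow.}
Write the unitary group of the flow on $L^2(\mu)$ as $\chi\circ\phi_s=\int e^{\ii\sigma s}\Pi(d\sigma)\chi$. Fix $\sigma_0>0$, and apply Lemma~\ref{lem:extend} at
\[
\Lambda^0=\operatorname{diag}(1,\sigma_0^2/4,\sigma_0^2/4)\in\mathcal O .
\]
Let $\lambda$ range over a small closed disc in the upper half-plane near $1$, with $a$ uniform on it. There is $\rho<\min(a,\sigma_0/4)$ with the following property. For every bounded $\chi$, the integral of (\ref{eq:probe}) against $\overline\chi\,d\mu$ extends holomorphically to the bidisc $|\omega_j-\sigma_0/2|<\rho$.

Let $\mathcal I=(\sigma_0-\rho/2,\sigma_0+\rho/2)$. Take $\chi=\int\psi(\sigma)\Pi(d\sigma)\chi_0$, with $\psi\in C_c^\infty(\mathcal I)$ and $\chi_0$ bounded. Such functions are bounded, and they span a dense subspace of the range of $\Pi(\mathcal I)$. The matrix measures
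\[
m_\tau(d\sigma)=\langle\Pi(d\sigma)r(\cdot,\tau),\chi\rangle_{L^2(\mu)}
\]
are supported in $\operatorname{supp}\psi$, are continuous in $\tau$, and have total variation $O(e^{-a|\tau|})$. The integral of (\ref{eq:probe}) against $\overline\chi\,d\mu$ equals $\iint\mathcal K(\sigma,\tau)\,m_\tau(d\sigma)\,d\tau$, where
\begin{align*}
\mathcal K&=\int e^{\ii\omega_1|s|+\ii\omega_2|s+\tau|+\ii\sigma s}\,ds\\
&=\frac{\ii e^{-\ii\omega_2\tau}}{\omega_1+\omega_2-\sigma}+\frac{\ii e^{\ii\omega_2\tau}}{\omega_1+\omega_2+\sigma}+\mathcal K_0 .
\end{align*}
The two fractions arise on replacing $|s+\tau|$ by $(s+\tau)\operatorname{sgn}s$. The correction $\mathcal K_0$ is an integral over $s$ between $0$ and $-\tau$. It is entire in $(\omega_1,\omega_2)$, and is at most $2|\tau|e^{\rho|\tau|}$ in modulus on the bidisc. The last two terms therefore contribute holomorphic functions on the bidisc. So the first term must also have a holomorphic extension. Up to the factor $\ii$, it contributes
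\begin{equation}\label{eq:cauchy}
\int\frac{\hat m_{\omega_2}(d\sigma)}{\omega_1+\omega_2-\sigma},\qquad \hat m_{\omega}=\int e^{-\ii\omega\tau}m_\tau\,d\tau .
\end{equation}

Fix $\omega_2$ with $|\omega_2-\sigma_0/2|<\rho/2$ and $\im\omega_2>0$. As $\omega_1$ varies, $\omega_1+\omega_2$ fills a disc containing $\operatorname{supp}\psi$. The complement of $\operatorname{supp}\psi$ in this disc is connected. Hence the Cauchy transform (\ref{eq:cauchy}) extends to an entire function of $\omega_1+\omega_2$. It vanishes at infinity, so $\hat m_{\omega_2}=0$. Since $\hat m_\omega$ is holomorphic for $|\im\omega|<a$, it vanishes identically. Fourier uniqueness gives $m_\tau=0$ for all $\tau$.

Thus $\Pi(\mathcal I)r(\cdot,\tau)=0$ for $\lambda$ in a disc. By holomorphy, this holds whenever $\im\lambda>0$. The same argument applies to $-\mathcal I$, with the two fractions exchanging roles. As $\sigma_0$ was arbitrary, $r(\cdot,\tau)$ has its spectrum in $\{0\}$. It is therefore invariant almost everywhere, and by continuity everywhere on $X_E$. Consequently the operator with kernel $R_x$ commutes with time shifts.

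\emph{Step 2: the plant is time-invariant.}
Fix $x$, $\lambda$ and a time $t_1$. Let $(\xi,\eta)$ be the response of (\ref{eq:var}), from rest, to a smooth compactly supported $v$. By controllability, we can alter $v$ after $t_1$ so that $\xi$ also has compact support. Put
\[
z_0=v/\kappa,\qquad f_0=\ddot z_0+\lambda z_0-\kappa\eta .
\]
Then $(\xi,z_0)$ is the bounded response of the loop to $f_0$. By Step 1, the bounded response to $f_0(\cdot-\tau)$ is $(\tilde\xi,z_0(\cdot-\tau))$ for some $\tilde\xi$. By (\ref{eq:loop}), $\tilde\xi$ solves (\ref{eq:var}) with input $v(\cdot-\tau)$ and output $\eta(\cdot-\tau)$. Both vanish in the distant past, so $\tilde\xi$ does too, by observability. Since $v$ and $t_1$ were arbitrary, the response from rest commutes with shifts.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the network (\ref{eq:plant}), (\ref{eq:protocol}) on any connected graph with $N\ge2$, and suppose Assumption~\ref{as:obs} holds.

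(i) Suppose the plant is time-invariant along every $x\in\mathcal D$. Then all free outputs in $\mathcal D$ solve $p(d/dt)y=0$. For each $E<E_*$ there is $k_0>0$ such that consensus is exponentially stable on $\mathcal S_E$ under every SNI controller of gain less than $k_0$.

(ii) Suppose the plant is not time-invariant along some point of $X_E$, where $E<E_*$. Then for every $k_0>0$ there is a three-mode PPF controller of gain less than $k_0$ under which there is a relapse from each point of a subset of $X_E$ of positive Lebesgue measure. In particular, consensus is not stable on $\mathcal S_E$.
\end{theorem}
\begin{proof}
Linearise the network along the synchronous motion $\phi_tx$. The singular value decomposition of $\mathcal Q$ gives an orthogonal change of variables that separates three kinds of blocks:
\begin{itemize}
\item one free copy of (\ref{eq:var}), tangent to $\mathcal S$;
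\item $l-N+1$ free copies of the controller;
\item for each $j\le N-1$, the system (\ref{eq:var}) in feedback with the controller through $u_c=s_j\eta$ and $v=s_jy_c$.
\end{itemize}
The last two kinds together span $\mathcal S^\perp$.

(i) Choose $E<E'<E_*$, and let $x\in X_{E'}$. With $S$ from Lemma~\ref{lem:struct}, put $\tilde\xi=e^{JS(x)t}\Phi_x(t)^{-1}\xi$. By (\ref{eq:var2}) and (\ref{eq:S1}),
\[
\dot{\tilde\xi}=J\big(S(x)\tilde\xi-Dh(x)^Tv\big),\qquad\eta=Dh(x)\tilde\xi .
\]
This is a minimal linear time-invariant NI system with DC gain $Dh(x)S(x)^{-1}Dh(x)^T$, which is bounded on $X_{E'}$. By (\ref{eq:S2}), $\tilde\xi^TS(x)\tilde\xi=\xi^TS(\phi_tx)\xi$. So $|\tilde\xi|$ and $|\xi|$ are uniformly comparable.

If $k_0$ is small, \cite{XPL} shows that each feedback block has a Hurwitz matrix in these coordinates. These matrices form a compact family. Hence there is $T$ such that the linearised time-$T$ map contracts $\mathcal S^\perp$ by a factor $\frac14$, for all $x\in X_{E'}$.

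Now let a solution start at a small distance $\delta$ from $\mathcal S$, with mean plant state $\bar x\in X_{E'}$. Taylor expansion about the synchronous motion from $\bar x$ shows that the distance is at most $C\delta$ on $[0,T]$ and at most $\delta/2$ at time $T$. Meanwhile $H(\bar x)$ changes by at most $C\delta$. On iterating, the total change is at most $2C\delta$. So a solution starting close to $\mathcal S_E$ keeps $H(\bar x)<E'$, and the estimates hold for all time.

(ii) Fix a small $\kappa>0$. By Lemma~\ref{lem:rigid}, $L(\Lambda,0)>0$ for some $\Lambda\in\mathcal O$. A line segment is non-thin at its endpoints \cite{Ra}, which for the subharmonic function $L(\Lambda,\cdot)$ means that
\[
\limsup_{\beta\downarrow0}L(\Lambda,\beta)=L(\Lambda,0).
\]
Choose a real $\beta>0$ with $L(\Lambda,\beta)>0$. Use the controller (\ref{eq:ppf}) with this $\Lambda$ and $\beta$, and with $b=(\kappa/s_1,0,0)^T$. Its gain is below $2\kappa^2/s_1^2$, hence below $k_0$ for small $\kappa$. The feedback block for $j=1$ is exactly (\ref{eq:var}), (\ref{eq:loop}) with $f=0$. It has a positive Lyapunov exponent for a set of $x$ of positive measure.

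Cut off the network vector field outside a large ball, so that its time-one map is a smooth diffeomorphism of a sphere. Regard $\mu$ as an invariant measure on $\mathcal S_E$. By the unstable manifold theorem of Pesin and Ruelle \cite{Rue}, almost every point has a local manifold that is tangent to the sum of its Oseledets spaces with positive exponents. Backward orbits on this manifold approach the backward orbit of the point exponentially.

For a set of $x\in\{H<E\}$ of positive measure, this tangent space contains a nonzero vector of $\mathcal S^\perp$. The manifold then contains points outside $\mathcal S$ that are arbitrarily close to the base point. Take the backward solution through such a point, close enough that it is unaffected by the cutoff.

Suppose that $\Delta\equiv0$ along this solution. The controllers are unforced, stable, and bounded in backward time, so their states vanish. The plants then move freely with equal outputs, and their states approach one another as $t\to-\infty$. The map $x\mapsto(h(\phi_tx))_{0\le t\le T_0}$ is an immersion on $X_E$, so it separates sufficiently close points. The plant states are therefore equal, and the solution lies in $\mathcal S$. This contradiction shows that the solution is a relapse.
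\end{proof}

\begin{corollary}\label{cor:mech}
Consider a fully actuated mechanical plant: $x=(q,\pi)$, $H=\frac12\pi^TM(q)^{-1}\pi+U(q)$ and $y=q$. Suppose $\mathcal D$ is connected. Then Assumption~\ref{as:obs} holds. Case (i) of Theorem~\ref{thm:main} occurs if and only if $M$ is constant and $U$ is quadratic on $\{U<E_*\}$.
\end{corollary}
\begin{proof}
The pair $(\eta,\dot\eta)$ determines $\xi$, which gives observability. A linear plant is time-invariant along every motion.

Conversely, time invariance makes $\partial_tw_x(t,s)|_{t=s}=M(q(s))^{-1}$ constant along each free motion. Motions leave each point of the connected set $\{U<E_*\}$ in every direction, so $M$ is constant. Then
\[
\partial_t^3w_x(t,s)|_{t=s}=-M^{-1}\nabla^2U(q(s))M^{-1},
\]
and the same argument makes $\nabla^2U$ constant.
\end{proof}

Instability does not prevent convergence. Multi-mode controllers have zeros and need not satisfy Assumption~1 of \cite{SVP}, so we check convergence directly. We use the storage function of \cite{SVP},
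\[
W=\sum_iH(x_i)+\sum_k\big(V_{ck}-u_{ck}^Ty_{ck}\big).
\]

\begin{lemma}\label{lem:attract}
Suppose that, for some $T$, the map from $x$ to the free output velocity $\dot y|_{[0,T]}$ is an injective immersion on $\mathcal D$. Let $0<E_1<E_2<E_*$. Under every PPF controller of sufficiently small gain, each solution with $W(0)\le E_1$ and all $H(x_i(0))<E_2$ is bounded and has $\Delta(t)\to0$.
\end{lemma}
\begin{proof}
Let $\varkappa$ be the gain. We have $\dot W=-\beta\sum_k|\dot z_k|^2$, where $z_k$ now belongs to edge $k$. Completing the square gives
\[
W\ge\sum_iH(x_i)-\frac\varkappa2\sum_k|u_{ck}|^2 .
\]
The $u_{ck}$ are bounded while the plants are in $X_{E_2}$. So for small $\varkappa$ no plant reaches the level $E_2$, and the solution is bounded.

By LaSalle's principle, $\dot z_k\equiv0$ on the limit set. There the $u_{ck}$ are constant, so $\dot y_i\equiv\dot y_j$. The inputs $u_i=\varkappa\sum_kq_{ki}u_{ck}$ are also constant. For constant inputs $u$, the map $(x,u)\mapsto(\dot y|_{[0,T]},u)$ is an injective immersion at the points of the compact set $X_{E_2}\times\{0\}$. It is therefore bi-Lipschitz near that set. For small $\varkappa$,
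\[
\max_{i,j}|x_i-x_j|\le C\max_{i,j}|u_i-u_j|\le C'\varkappa\max_{i,j}|x_i-x_j|,
\]
which forces $x_i=x_j$ on the limit set.
\end{proof}

\begin{corollary}\label{cor:analytic}
Let $H$ and $h$ be real analytic, and let the linearisation at the origin be observable. Suppose the plant is not time-invariant along some $x\in\R^{2n}$. This holds if some free output fails $p(d/dt)y=0$, and for every nonlinear plant of the form in Corollary~\ref{cor:mech}. Then, for every connected graph with $N\ge2$ and all sufficiently small $E>0$, there are three-mode PPF controllers of arbitrarily small gain under which both statements below hold.

(a) Every solution starting near $\mathcal S_E$ has $\Delta(t)\to0$.

(b) Consensus is not stable on $\mathcal S_E$.
\end{corollary}
\begin{proof}
The matrix $J\nabla^2H(0)$ is invertible, so $x\mapsto\dot y|_{[0,1]}$ has an injective derivative at $0$. Hence Assumption~\ref{as:obs} and the hypothesis of Lemma~\ref{lem:attract} hold for small $E_*$.

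Time invariance, the equation $p(d/dt)y=0$, and linearity of the plant are all analytic identities in $x$. Each holds everywhere if it holds near $0$. With Lemma~\ref{lem:struct} and Corollary~\ref{cor:mech}, this proves the two sufficient conditions. It also shows that time invariance fails in every $X_E$. For $E<E_*/N$, apply Theorem~\ref{thm:main}(ii), and Lemma~\ref{lem:attract} with $NE<E_1<E_2<E_*$.
\end{proof}

\begin{remark}
In case (ii) there is $\varepsilon_0>0$ with the following property. For any $\delta,T>0$, some solution starting near $\mathcal S_E$ has $\Delta<\delta$ on $[0,T]$ and $\Delta>\varepsilon_0$ at a later time. Indeed, it suffices to start far enough back on a relapse. By continuous dependence, these inequalities persist under sufficiently small heterogeneous perturbations of the plants. Thus no period of close agreement, however long, certifies that the transient is over.
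\end{remark}

\begin{remark}
Theorem~\ref{thm:main}(ii) asserts that destabilising controllers exist. It does not construct them, and it does not say that every controller destabilises consensus.
\end{remark}

\section{Example}
This section shows that the effect occurs for the pendulums and first-order controllers of \cite{SVP}, with all hypotheses of Theorem~1 of \cite{SVP} satisfied. It also shows that parameter mismatch alone can trigger it.

Take two copies of the first pendulum in \cite{SVP}, and change one spring constant by $\delta$, with $|\delta|\le0.1$. With $F_\delta(y)=(3+\delta)y+4.9\sin y$, the network is
\begin{equation}\label{eq:pend}
\begin{aligned}
\tfrac14\ddot y_1+F_0(y_1)&=z,\qquad \tfrac14\ddot y_2+F_\delta(y_2)=-z,\\
\dot z&=-10z-15z^3+\alpha(y_1-y_2).
\end{aligned}
\end{equation}

\begin{proposition}
For $0<\alpha<5$, the network (\ref{eq:pend}) satisfies the hypotheses of \cite[Theorem 1]{SVP}, and all its solutions reach consensus. For each sufficiently small $\alpha$, there are a pendulum state $x^0$ and constants $\varepsilon_0,\lambda>0$ with the following property. For all small $\delta\ne0$, the solution with $x_1(0)=x_2(0)=x^0$ and $z(0)=0$ has $|y_1-y_2|\ge\varepsilon_0$ at some time $\lambda^{-1}\log(1/|\delta|)+O(1)$.
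\end{proposition}
\begin{proof}
Assumptions~1 and 2 of \cite{SVP} are immediate, since the controller output is its state. Each pendulum has energy at least $y_i^2+\dot y_i^2/8$, and the controller storage is at least $5z^2/\alpha$. So $W$ is positive definite and radially unbounded for $\alpha<5$.

For Assumption~3 of \cite{SVP}, apply constant inputs $\pm\bar u$ to the pendulums, and suppose the controller output is a constant $\bar z$. Then $e=y_1-y_2$ is constant, $|\bar z|\le\alpha|e|/10$, and
\[
F_0(y_2+e)-F_\delta(y_2)=2\bar u .
\]
If the pendulums are at rest, then $|F_\delta(y)|\ge|y|$ gives $|e|\le2|\bar u|$. If they move, the displayed identity holds for all real $y_2$, by analyticity. This forces $\delta=0$, and averaging over a period gives $3e=2\bar u$. In both cases $\bar u\bar z\le(\alpha/5)\bar u^2$, as required. Consensus follows from \cite{SVP}.

For $\delta=0$, the free motion of amplitude $A$ has period
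\[
T(A)=2\int_0^A\frac{dy}{\sqrt{3(A^2-y^2)+9.8(\cos y-\cos A)}} .
\]
The cosine term is nonpositive for $A=2\pi$ and nonnegative for $A=3\pi$. Hence $T(2\pi)>T(3\pi)$. Choose a motion $y(t)$, with $A\in(2\pi,3\pi)$, at which the derivative $T_E$ of the period with respect to energy is negative. With $z=\alpha\vartheta$, the linearised disagreement obeys
\begin{equation}\label{eq:trans}
\tfrac14\ddot\eta+F_0'(y(t))\eta=2\alpha\vartheta,\qquad\dot\vartheta=-10\vartheta+\eta .
\end{equation}

Let $\mathsf M(\alpha)$ be its monodromy matrix. At $\alpha=0$ there is a periodic solution with $\eta=\dot y$ and $\vartheta=\vartheta_1\not\equiv0$. Let $e_1$ be its initial state $(\eta,\dot\eta,\vartheta)$. Let $e_2=(\partial_Ey,\partial_E\dot y,0)$ at time $0$, and $e_3=(0,0,1)$. In this basis,
\[
\mathsf M(0)=\begin{bmatrix}1&-T_E&0\\0&1&0\\0&*&e^{-10T}\end{bmatrix}.
\]
The second coordinate is the energy variation $\frac14\dot y\dot\eta+F_0(y)\eta$, whose time derivative is $2\alpha\vartheta\dot y$. Since $\dot y=\dot\vartheta_1+10\vartheta_1$,
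\[
\mathsf M_{21}(\alpha)=\alpha c_1+O(\alpha^2),\qquad c_1=20\int_0^T\vartheta_1^2\,dt>0 .
\]
The first column and second row of $I-\mathsf M(\alpha)$ are $O(\alpha)$. Therefore
\[
\det(I-\mathsf M(\alpha))=\alpha c_1T_E(1-e^{-10T})+O(\alpha^2)<0
\]
for small $\alpha$. So the two multipliers near $1$ are real, and exactly one of them, $\varrho$, exceeds $1$.

Append $\delta$ to the state of (\ref{eq:pend}) as a constant. The synchronous state at any phase $t_0$, with $\delta=0$, is a fixed point $X^0$ of the time-$T$ map. The derivative $\mathbf A$ of this map has the simple dominant eigenvalue $\varrho$. To first order, the mismatch adds the force $\delta y(t)$ to (\ref{eq:trans}). The component of the $\delta$-direction $e_\delta$ along the dominant eigenvector is therefore proportional to
\[
\int_{t_0}^\infty\psi(t)y(t)\,dt,
\]
where $\psi$ is the $\dot\eta$-component of the decaying adjoint Floquet solution. The adjoint equations show that $\psi\not\equiv0$. Since $\psi$ and $y$ are analytic, this integral is not identically zero in $t_0$. Choose $t_0$ where it is nonzero, and let $x^0$ be the state at that phase.

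Now $\mathbf A^je_\delta=\varrho^j(e_++o(1))$ for a dominant eigenvector $e_+$. By (\ref{eq:trans}), the solution from $e_+$ has $\eta\not\equiv0$ over a period. Let $X_j$ be the iterates of $X^0+\delta e_\delta$. Since $\|\mathbf A^j\|\le C\varrho^j$, induction with the variation of constants formula gives
\[
|X_j-X^0-\delta\mathbf A^je_\delta|\le C\delta^2\varrho^{2j}\quad\text{while }|\delta|\varrho^j\le\epsilon_1,
\]
for any small fixed $\epsilon_1$. Take the last such $j$. During the next period, $|y_1-y_2|$ reaches $c\epsilon_1-C\epsilon_1^2-o(1)$ as $\delta\to0$, with $c,C$ independent of $\epsilon_1$. This proves the claim, with $\lambda=T^{-1}\log\varrho$.
\end{proof}

\section{Conclusion}
For identical lossless Hamiltonian NI plants with observable variational systems, this paper determines when consensus is stable under all weak linear SNI edge controllers. This happens exactly when the small-signal response along every free motion is time-invariant. For fully actuated mechanical plants, it happens exactly when the plant is linear. In all other cases, some arbitrarily weak three-mode PPF controller causes consensus to relapse. The pendulum example shows that robust asymptotic consensus is compatible with a disagreement that stays of fixed size as the parameter mismatch tends to zero. Plants with internal damping are not covered by these results.

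\begin{thebibliography}{99}
\bibitem{LP} A. Lanzon and I. R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{XPL} J. Xiong, I. R. Petersen, and A. Lanzon, ``A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{FC} J. L. Fanson and T. K. Caughey, ``Positive position feedback control for large space structures,'' \emph{AIAA J.}, vol. 28, 1990.
\bibitem{GMP} A. G. Ghallab, M. A. Mabrok, and I. R. Petersen, ``Extending negative imaginary systems theory to nonlinear systems,'' in \emph{Proc. IEEE CDC}, 2018.
\bibitem{vdS} A. J. van der Schaft, ``Positive feedback interconnection of Hamiltonian systems,'' in \emph{Proc. IEEE CDC-ECC}, 2011.
\bibitem{WLP} J. Wang, A. Lanzon, and I. R. Petersen, ``Robust cooperative control of multiple heterogeneous negative-imaginary systems,'' \emph{Automatica}, vol. 61, 2015.
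\bibitem{SVP} K. Shi, I. G. Vladimirov, and I. R. Petersen, ``Robust output feedback consensus for networked heterogeneous nonlinear negative-imaginary systems,'' arXiv:2006.13505, 2020.
\bibitem{SVP0} K. Shi, I. G. Vladimirov, and I. R. Petersen, ``Robust output feedback consensus for networked identical nonlinear negative-imaginary systems,'' arXiv:2005.11492, 2020.
\bibitem{SPV} K. Shi, I. R. Petersen, and I. G. Vladimirov, ``Output feedback consensus for networked heterogeneous nonlinear negative-imaginary systems with free body motion,'' arXiv:2011.14610, 2020.
\bibitem{CSPR} Y. Chen, K. Shi, I. R. Petersen, and E. L. Ratnam, ``On the stability of networked nonlinear negative imaginary systems with applications to electrical power systems,'' arXiv:2406.01206, 2024.
\bibitem{SS} G.-B. Stan and R. Sepulchre, ``Analysis of interconnected oscillators by dissipativity theory,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
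\bibitem{PC} L. M. Pecora and T. L. Carroll, ``Master stability functions for synchronized coupled systems,'' \emph{Phys. Rev. Lett.}, vol. 80, 1998.
\bibitem{ABS} P. Ashwin, J. Buescu, and I. Stewart, ``From attractor to chaotic saddle: a tale of transverse instability,'' \emph{Nonlinearity}, vol. 9, 1996.
\bibitem{YS} V. A. Yakubovich and V. M. Starzhinskii, \emph{Linear Differential Equations with Periodic Coefficients}. Wiley, 1975.
\bibitem{Ko} S. Kotani, ``Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schr\"odinger operators,'' in \emph{Stochastic Analysis}. North-Holland, 1984.
\bibitem{KS} S. Kotani and B. Simon, ``Stochastic Schr\"odinger operators and Jacobi matrices on the strip,'' \emph{Comm. Math. Phys.}, vol. 119, 1988.
\bibitem{Av} A. Avila, ``Density of positive Lyapunov exponents for $SL(2,\R)$-cocycles,'' \emph{J. Amer. Math. Soc.}, vol. 24, 2011.
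\bibitem{Xu} D. Xu, ``Density of positive Lyapunov exponents for symplectic cocycles,'' arXiv:1506.05403, 2015.
\bibitem{KZL} S. Z. Khong, D. Zhao, and A. Lanzon, ``Converse negative imaginary theorems,'' arXiv:2306.02016, 2023.
\bibitem{BKM} A. V. Bolsinov, A. Yu. Konyaev, and V. S. Matveev, ``Nijenhuis geometry,'' \emph{Adv. Math.}, vol. 394, 2022.
\bibitem{KH} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge Univ. Press, 1995.
\bibitem{JN} R. Johnson and M. Nerurkar, ``Exponential dichotomy and rotation number for linear Hamiltonian systems,'' \emph{J. Differential Equations}, vol. 108, 1994.
\bibitem{Ru} W. Rudin, \emph{Lectures on the Edge-of-the-Wedge Theorem}. Amer. Math. Soc., 1971.
\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane}, Section 3.8. Cambridge Univ. Press, 1995.
\bibitem{Rue} D. Ruelle, ``Ergodic theory of differentiable dynamical systems,'' \emph{Publ. Math. IH\'ES}, vol. 50, 1979.
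\end{thebibliography}

\end{document}
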